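# Bias of concordance estimators for zero-inflated data: Asymptotic lower bounds and their attainment

Claude

*Autonomous unpublished manuscript*

## Abstract

Spearman's footrule and Gini's gamma have recently been extended to zero-inflated continuous data, together with plug-in estimators. Unlike Kendall's tau and Spearman's rho, these measures can fail to be differentiable in the distribution, even for smooth copulas. We study how far the bias can be reduced by estimators with bounded bias and mean squared error at most $V_n/n$, where $V_n\to\infty$. The least worst-case bias near a distribution $J$ is asymptotically $R(J)/m_n$. Here $m_n$ solves an entropy equation, behaves like $\sqrt{n\log V_n}$ for subexponential $V_n$, and reaches its maximum $n$ at $V_n=4^n$. The constant $R(J)$ comes from a multivariate version of Bernstein's approximation problem. For the footrule the result holds at every $J$. For Gini's gamma it holds unless the positive part of $J$ charges both diagonals of the copula, in which case our bounds differ by a factor two. We compute $R$ explicitly for absolutely continuous copulas, and find the worst case when both zero probabilities are at least a given $p>1/2$.

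## 1. Introduction

Rainfall amounts and insurance losses are often exactly zero, and the resulting ties change both the meaning and the range of rank-based measures of association. Kendall's tau was adapted to such data in [17, 7]. Arends, Lyu, Mesfioui, Perrone and Trufin [1] did the same for Gini's gamma $\gamma$ and Spearman's footrule $\phi$. They obtained the attainable ranges, which cannot be improved. They also proposed estimators based on empirical frequencies, whose means and mean squared errors they assessed by simulation. How much can these estimators be improved?

Kendall's tau and Spearman's rho have unbiased estimators, namely U-statistics. The measures $\gamma$ and $\phi$ involve absolute values, and zero inflation makes this matter: they can have a kink as soon as the two zero probabilities are equal. Equal probabilities occur, for example, for consecutive values of a stationary series.

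The general theory shows that some price must be paid. Nondifferentiable functionals have no locally asymptotically unbiased estimators [11]. When no unbiased estimator exists, vanishing bias forces the variance to diverge [9, 14]. Quantitative inequalities are given in [6, 8], and recent debiasing results such as [5] concern smooth functionals. Polynomial approximation was used for nonsmooth functionals in [13] and by Cai and Low [4], in whose high-dimensional minimax risk Bernstein's constant appears. In the binomial model, the least bias without a variance constraint is an error of best polynomial approximation; see [12]. To our knowledge, none of these works gives a sharp trade-off between bias and risk for $\gamma$ or $\phi$.

We determine this trade-off asymptotically, for estimators with bounded bias and every risk budget of larger order than $1/n$. The answer is exact for $\phi$ at every zero-inflated continuous distribution. It is exact for $\gamma$ unless both diagonals carry mass, where it is within a factor two. The main difficulty is that these measures can have a continuum of correlated kinks, with weights of either sign. Such a continuum already occurs in the simulation model of [1]. We handle it by sampling finitely many kinks at random. The sample gives an estimator, and it also gives a nearby distribution at which no estimator does better.

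Section 2 fixes the notation. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Background

Let $\mathcal Z$ be the set of laws $J$ of a pair $(X,Y)$ in $[0,\infty)^2$ whose margins $F,G$ have no atoms except possibly at zero. Write $p_1=F(0)$ and $p_2=G(0)$. Put $p_{ab}=P(\operatorname{sign}X=a,\operatorname{sign}Y=b)$ and $\Delta=p_{00}-p_1p_2$. The two *diagonals* of $J$ are
$$D_1=\{x,y>0:F(x)=G(y)\},\qquad D_2=\{x,y>0:F(x)+G(y)=1\}.$$

Let $C_J$ be the copula of $J$ that is linear in $u\in[0,p_1]$ and in $v\in[0,p_2]$. We equip $\mathcal Z$ with the pseudometric
$$\operatorname{dist}(J,J')=|p_1-p_1'|+|p_2-p_2'|+\sup|C_J-C_{J'}|.$$
Since the set of copulas is compact, $\mathcal Z$ is compact, and convergence in the total variation norm $\|\cdot\|$ implies convergence in $\operatorname{dist}$.

Let $Q$ be the concordance function. Let $M$, $W$ and $\Pi$ be the comonotone, countermonotone and independent laws with margins $F,G$. The definitions in [1] are
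$$\phi=\tfrac32\{Q(J,M)-Q(\Pi,M)\},\qquad \gamma=Q(J,M)+Q(J,W)-Q(\Pi,M)-Q(\Pi,W).$$
Throughout, $\kappa$ stands for $\phi$ or $\gamma$.

**Cuts and kinks.** A *cut* is a triple $c=(i,x,y)\in\{1,2\}\times\mathbb R^2$. We attach to it the variable
$$\xi_{(1,x,y)}=\mathbb 1(X\le x)-\mathbb 1(Y\le y),\qquad \xi_{(2,x,y)}=\mathbb 1(X\le x)+\mathbb 1(Y\le y)-1.$$
Let $\Theta_x=\delta_x$ for $x>0$ and $\Theta_0=(\delta_0+\delta_{-1})/2$. For independent observations $(X_j,Y_j)$ from $J$, define the signed measures
$$\nu^{(k)}=\frac1k\sum_{j=1}^k\Theta_{X_{2j}}\otimes(\Theta_{Y_{2j}}-\Theta_{Y_{2j-1}}),\qquad \nu_J=E\,\nu^{(k)}.$$
With $\mu_\phi=-3\delta_1$ and $\mu_\gamma=2\delta_2-2\delta_1$, put $\lambda^{(k)}=\mu_\kappa\otimes\nu^{(k)}$ and $\lambda_J=\mu_\kappa\otimes\nu_J$.

For laws with the same margins, [1, Eq. (8)] states that
$$Q(J,J_\star)=E_J\{J_\star(X,Y)+J_\star(X^-,Y)+J_\star(X,Y^-)+J_\star(X^-,Y^-)\}-1.$$
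Hence $Q(J,J_\star)-Q(\Pi,J_\star)=4\int J_\star\,d\nu_J$. Now $2M=F+G-|F-G|$ and $2W=F+G-1+|F+G-1|$, and $\nu_J$ has zero margins. Therefore
$$\kappa(J)=\int|E_J\xi_c|\,d\lambda_J(c).\tag{1}$$

Put $\sigma_c^2=E_J\xi_c^2$. We call $c$ a *kink* of $J$ if $E_J\xi_c=0<\sigma_c$, and denote the set of kinks by $\mathcal K(J)$. Given $X>0$, the variable $F(X)$ is uniform, and likewise for $Y$. Also, $\xi_c$ has constant sign if $x=-1$ or $y=-1$. So the only kinks charged by $\lambda_J$, and almost surely by $\lambda^{(k)}$, are among the following:

- $(1,0,0)$ when $p_1=p_2$, with $\sigma_c^2=p_{01}+p_{10}$;
- $(2,0,0)$ when $p_1+p_2=1$, with $\sigma_c^2=p_{00}+p_{11}$;
- $(i,x,y)$ with $(x,y)\in D_i$.

Their weights are determined by $\nu_J\{(0,0)\}=\Delta/4$ and by $\nu_J=J$ on $D_1\cup D_2$.

**Risk budgets.** Let $V_n\in(1,\infty]$ with $V_n\to\infty$. For an estimator $T_n$ based on $n$ observations, write $b_n(J)=E_JT_n-\kappa(J)$. The sequence $(T_n)$ is *within budget* if, for all large $n$,
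$$\sup_{J\in\mathcal Z}E_J\{T_n-\kappa(J)\}^2\le V_n/n,\qquad \sup_{J\in\mathcal Z}|b_n(J)|\le1.\tag{2}$$
The second condition follows from the first when $V_n\le n$.

For $0\le s\le1$ let
$$I(s)=\sup_{y\ge0}(sy-\log\cosh y)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s).$$
Put $\bar V_n=\min\{V_n,4^n\}$, and define $m_n\in(0,n]$ by
$$2n\,I(m_n/n)=\log\bar V_n.\tag{3}$$
Since $s^2/2\le I(s)\le s^2\log2$, we have $m_n^2/n\to\infty$ and $m_n^2\le n\log\bar V_n$. Moreover,
$$e^{m_ny}\le\bar V_n^{1/2}\cosh^ny\qquad(y\ge0),\tag{4}$$
with equality at $y_n=\operatorname{artanh}(m_n/n)$ when $V_n<4^n$.

**Bernstein's problem.** The *spectrum* of a function is the support of its distributional Fourier transform. For $a\in\mathbb R^d$ and a positive semidefinite $d\times d$ matrix $\Sigma$, let
$$A(a,\Sigma)=\inf_g\ \sup_{x\in\mathbb R^d}\Big|\sum_ja_j|x_j|-g(x)\Big|.$$
The infimum is over continuous real $g$ of at most linear growth whose spectrum is a compact subset of $\{t:t^\top\Sigma t\le1\}$. We set $A=0$ when $d=0$.

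Write $\beta=A(1,1)$. By Bernstein's theorem [3, 15], $\beta$ is the limit of $m$ times the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $m$. Its value is $0.280169\ldots$ [19].

## 3. Results

### 3.1. The plug-in estimator

Let $\hat\kappa_n$ be obtained by substituting the empirical law for $J$ in (1). The next result also applies to any variant that differs from $\hat\kappa_n$ by $O(1/n)$.

**Proposition 3.1.** *For every $J\in\mathcal Z$,*
$$\sqrt n\,\{E_J\hat\kappa_n-\kappa(J)\}\to\sqrt{2/\pi}\int_{\mathcal K(J)}\sigma_c\,d\lambda_J(c).$$

*Proof.* See Appendix A.1. ∎

### 3.2. The least attainable bias

List the kinks of $J$ charged by $\lambda^{(k)}$. Let $a$ be their weights under $\lambda^{(k)}$, and let $\Sigma$ be the covariance matrix of their variables $\xi_c$ under $J$. Put $A_k=A(a,\Sigma)$ and
$$R_\kappa(J)=\lim_{k\to\infty}E\,A_k.$$
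The limit exists by subadditivity (Appendix A.2). It does not involve the budget.

**Theorem 3.2.** *The function $R_\kappa$ is bounded and upper semicontinuous on $\mathcal Z$. Let $V_n\to\infty$.*

*(i) For every sequence of estimators within budget, every $J\in\mathcal Z$ and every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ m_n\sup_{\operatorname{dist}(J',J)<\varepsilon}|b_n(J')|\ \ge\ \begin{cases}R_\gamma(J)/2,&\text{if }\kappa=\gamma\text{ and }J(D_1)J(D_2)>0,\\ R_\kappa(J),&\text{otherwise.}\end{cases}$$

*(ii) For every continuous $f>R_\kappa$ on $\mathcal Z$, there is a sequence of estimators within budget such that, for all large $n$,*
$$m_n|b_n(J)|\le f(J)\quad\text{for all }J\in\mathcal Z.$$
*These estimators use only the ranks and the positions of the zeros.*

*Proof.* See Appendices A.3 and A.4. ∎

Suppose that $R_\kappa(J)>0$ and that we are not in the exceptional case of (i). Letting $n\to\infty$ and then $\varepsilon\to0$ gives the following picture.

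| Budget | Least worst-case bias near $J$ |
|---|---|
| $\log V_n=o(n)$ | $R_\kappa(J)/\sqrt{n\log V_n}$ |
| $V_n=e^{\alpha n}$ with $0<\alpha<\log4$ | $R_\kappa(J)/\{n\,I^{-1}(\alpha/2)\}$ |
| $4^n\le V_n\le\infty$ | $R_\kappa(J)/n$ |

An estimator with maximal mean squared error $O(1/n)$ is within every budget, however slowly $V_n$ grows. Its worst-case bias near $J$ is therefore at least of order $n^{-1/2}$. Even if the mean squared error is only required to stay bounded, this order improves by no more than a factor $\sqrt{\log n}$.

The next theorem says when the constant is positive, and evaluates it for the usual copula models.

**Theorem 3.3.** *(i) Let $J\in\mathcal Z$. For every Borel set $S\subset\mathcal K(J)$ and every $h$ with $E_Jh^2\le1$,*
$$\beta\,\Big|\int_S|E_J(\xi_ch)|\,d\lambda_J(c)\Big|\ \le\ R_\kappa(J)\ \le\ \beta\int_{\mathcal K(J)}\sigma_c\,d|\lambda_J|(c).\tag{5}$$
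*In particular, $R_\kappa(J)>0$ if and only if $|\lambda_J|(\mathcal K(J))>0$.*

*(ii) Suppose that $J(D_1)=J(D_2)=0$, as holds whenever $J$ has an absolutely continuous copula. Then*
$$R_\phi(J)=\tfrac34\beta|\Delta|\sqrt{p_{01}+p_{10}}\ \mathbb 1(p_1=p_2),$$
$$R_\gamma(J)=\tfrac12\beta|\Delta|\Big\{\sqrt{p_{01}+p_{10}}\ \mathbb 1(p_1=p_2)+\sqrt{p_{00}+p_{11}}\ \mathbb 1(p_1+p_2=1)\Big\}.$$
*For such $J$, Theorem 3.2(i) also holds with total variation balls.*

*Proof.* See Appendix A.2. ∎

### 3.3. Best-possible worst-case bounds

For $\mathcal F\subset\mathcal Z$, let $B_n(\kappa,\mathcal F)$ be the infimum of $\sup_{J\in\mathcal F}|b_n(J)|$ over all estimators satisfying (2).

**Theorem 3.4.** *Let $V_n\to\infty$.*

*(i) For $1/2<p<1$ and $\mathcal Z_p=\{J\in\mathcal Z:p_1,p_2\ge p\}$,*
$$\lim_n m_nB_n(\phi,\mathcal Z_p)=\tfrac32\lim_n m_nB_n(\gamma,\mathcal Z_p)=\frac{\beta}{\sqrt{30}}\,\{(1-p)(4+p)\}^{3/2}.$$

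*(ii) For the class $\mathcal C\subset\mathcal Z$ of laws with continuous margins, $m_nB_n(\phi,\mathcal C)\to2\beta/\sqrt3$. This remains true if (2) is imposed only on $\mathcal C$.*

*Proof.* See Appendix A.5. ∎

Taking $V_n=\infty$ in (ii) gives a statement about the classical footrule with no side conditions. Its least worst-case bias over all estimators is $(0.3235\ldots+o(1))/n$.

## 4. Examples

First take a Gaussian copula with correlation $1/2$, and $p_1=p_2=1/2$. Then $p_{00}=p_{11}=1/3$ and $\Delta=1/12$. The plug-in biases are asymptotically $-0.029/\sqrt n$ for $\phi$ and $0.008/\sqrt n$ for $\gamma$, while $R_\phi\approx0.010$ and $R_\gamma\approx0.016$. The two kinks of $\gamma$ have opposite signs. They partly cancel in the plug-in bias at $J$, but their contributions to the unavoidable bias near $J$ add up.

Next take a design from the simulation study of [1], namely the copula $\{uv+\min(u,v)\}/2$ with $p_1=p_2=0.2$. For $\phi$, the origin has weight $-0.06$. The diagonal kinks, indexed by $u\in(0.2,1)$, have weight $-1.5\,du$ and variance $u(1-u)$.

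The plug-in bias is therefore asymptotically $-0.422/\sqrt n$. The sign agrees with the mean $0.454$ and true value $0.472$ reported in [1, Table 1], although terms of order $1/n$ are not negligible at $n=150$. Taking $S=\mathcal K(J)$ and $h$ proportional to $\int_S\xi_c\,d\lambda_J$ in (5) gives $0.114\le R_\phi\le0.149$.

## 5. Conclusions

Near any zero-inflated continuous distribution whose kinks carry weight, a bias of order $n^{-1/2}$ is unavoidable for estimators of $\phi$ and $\gamma$ with maximal mean squared error $O(1/n)$. Equation (3) gives the price of doing better. The results are asymptotic, and we do not claim that our estimators are preferable at moderate sample sizes.

Two questions remain. One is whether the factor two in Theorem 3.2(i) can be removed. The other is whether $R_\kappa$ has a closed form for the Fréchet family.

## Appendix: Proofs of the results

The letter $L$ denotes constants that do not depend on $n$. The passage between polynomials and functions with compact spectrum follows the limit theorems of Bernstein [3] and Ganzburg [10].

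We also use complex great circles, which underlie the known growth estimates for polynomials on a simplex [2]. For real orthonormal vectors $u,v$ and $\zeta\in\mathbb C$, put
$$w(\zeta)=u\cos(\zeta/2)+v\sin(\zeta/2).\tag{6}$$
Then $\sum_j w_j(\zeta)^2=1$ and $|w(\zeta)|^2=\cosh(\operatorname{Im}\zeta)$. Conversely, in dimension at least two, every complex vector $w$ with $\sum_jw_j^2=1$ equals $w(is)$ for some such $u,v$ and some $s\ge0$. Here $u=\operatorname{Re}w/|\operatorname{Re}w|$ and $\sinh(s/2)=|\operatorname{Im}w|$.

### A.1. Directional derivatives and proof of Proposition 3.1

We have $|\xi_c|\le1$, and $\lambda_J$ is the image of $J\otimes J$ under a fixed bounded signed kernel. By (1), $\kappa$ is therefore Lipschitz in total variation.

Let $h$ be bounded with $E_Jh=0$, and put $J_t=(1+th)J$. Then $\lambda_{J_t}=\lambda_J+t\dot\lambda_h+O(t^2)$, where $\dot\lambda_h$ is linear in $h$. Dominated convergence in (1) gives
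$$\lim_{t\downarrow0}\frac{\kappa(J_t)-\kappa(J)}t=\ell(h)+\int_{\mathcal K(J)}|E_J(\xi_ch)|\,d\lambda_J(c),\tag{7}$$
where $\ell(h)=\int|E_J\xi_c|\,d\dot\lambda_h+\int\operatorname{sign}(E_J\xi_c)\,E_J(\xi_ch)\,d\lambda_J$ is linear.

For Proposition 3.1, the empirical version of $\nu_J$ is $n^{-2}\sum_{i,j}\Theta_{X_i}\otimes(\Theta_{Y_i}-\Theta_{Y_j})$. In the term indexed by $(i,j)$, delete observations $i$ and $j$ from the sample mean of $\xi_c$. This changes $\hat\kappa_n$ by $O(1/n)$. Hence
$$E_J\hat\kappa_n=\int E_J|\bar\xi_c|\,d\lambda_J(c)+O(1/n),$$
where $\bar\xi_c$ is a mean of $n-2$ independent copies of $\xi_c$.

The quantity $\sqrt n\,(E_J|\bar\xi_c|-|E_J\xi_c|)$ is uniformly bounded. At a kink it tends to $\sqrt{2/\pi}\,\sigma_c$, by the central limit theorem. Elsewhere it tends to zero, by Hoeffding's inequality or because $\xi_c=0$ almost surely. Dominated convergence completes the proof. ∎

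### A.2. Proof of Theorem 3.3

**Lemma A.1.** *Let $\Sigma=E\xi\xi^\top$ for a random vector $\xi$ in $\mathbb R^d$. For $S\subset\{1,\dots,d\}$, let $a_S$ and $\Sigma_S$ be the restrictions to $S$.*

*(a) $A(\cdot,\Sigma)$ is a seminorm. If $s>0$ and $\Sigma'-s^2\Sigma$ is positive semidefinite, then $A(a,\Sigma')\ge sA(a,\Sigma)$.*

*(b) $A(a_S,\Sigma_S)\le A(a,\Sigma)\le A(a_S,\Sigma_S)+\beta\sum_{j\notin S}|a_j|\Sigma_{jj}^{1/2}$.*

*(c) If $Eh^2\le1$, then $A(a,\Sigma)\ge\beta\,\big|\sum_{j\in S}a_j|E(\xi_jh)|\big|$.*

*(d) If $d\le2$ and $\Sigma$ is diagonal, then $A(a,\Sigma)=\beta\sum_j|a_j|\Sigma_{jj}^{1/2}$.*

By (b), coordinates with zero weight or zero variance may be added or removed freely.

*Proof.* (a) The competitors $g$ form a vector space. If $g$ competes for $\Sigma'$, then $g(sx)/s$ competes for $\Sigma$, with its error divided by $s$.

(b) For the upper bound, add one-variable approximants for the coordinates outside $S$.

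For the lower bound it suffices to remove the last coordinate. Let $\psi$ be a Schwartz probability density with spectrum in $[-1,1]$. Given a competitor $g$, put
$$g_r(x')=\int\{g(x',rs)-a_d|rs|\}\,\psi(s)\,ds.$$
Its error is at most that of $g$. Every nonzero $t'$ in its spectrum extends to a point $(t',t_d)$ of the spectrum of $g$ with $|t_d|\le1/r$. Thus $t'^\top\Sigma_St'\le(1+\Sigma_{dd}^{1/2}/r)^2$. Use (a) and let $r\to\infty$.

(c) By (b), we may take $S=\{1,\dots,d\}$. With $v=E(\xi h)$ we have $(t\cdot v)^2\le t^\top\Sigma t$. So $s\mapsto g(sv)$ has spectrum in $[-1,1]$, and it approximates $|s|\sum_ja_j|v_j|$.

(d) This is the analogue of an additivity theorem of Newman and Shapiro [16]. By (b) and rescaling, only the lower bound for the $2\times2$ identity matrix needs proof.

Let $\mathcal B$ be the space of bounded real functions on $\mathbb R$ with spectrum in $[-1,1]$. Fix $g_0$ with spectrum in $[-1,1]$ such that $e(x)=|x|-g_0(x)$ is bounded. The distance from $e$ to $\mathcal B$ is $\beta$. By the Hahn–Banach theorem, some functional $\Lambda$ of norm one on $C_b(\mathbb R)$ vanishes on $\mathcal B$ and has $\Lambda e=\beta$. Since $\Lambda1=0$, we can write $\Lambda=(\Lambda_+-\Lambda_-)/2$ with $\Lambda_\pm$ positive and $\Lambda_\pm1=1$.

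Let $g$ be a competitor with error $b<\infty$. Then $\Gamma(x)=g(x)-a_1g_0(x_1)-a_2g_0(x_2)$ is bounded and has spectrum in the unit disc. Each $\Gamma(\cdot,s)$ lies in $\mathcal B$, so $H(s)=\Lambda_\pm\Gamma(\cdot,s)$ does not depend on the sign. Bernstein's inequality bounds every derivative $\partial_2^j\Gamma$, and hence every $H^{(j)}$, by $\sup|\Gamma|$. Thus $H\in\mathcal B$.

Applying $\Lambda_\pm$ in the first variable gives
$$|a_1\Lambda_\pm e+a_2e(s)-H(s)|\le b.$$
The two constants $a_1\Lambda_\pm e$ differ by $2\beta|a_1|$. Hence $a_2e$ is within $b-\beta|a_1|$ of $\mathcal B$, and so $b\ge\beta|a_1|+\beta|a_2|$. ∎

The measure $(k+k')\lambda^{(k+k')}$ is a sum of copies of $k\lambda^{(k)}$ and $k'\lambda^{(k')}$. By (a) and (b), the sequence $k\,EA_k$ is subadditive. Thus $R_\kappa$ exists, and $EA_k$ decreases to it along the powers of two. Measurability of $A_k$ is shown in A.4.

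By (b), $A_k\le\beta\int_{\mathcal K(J)}\sigma_c\,d|\lambda^{(k)}|\le8\beta$. There is no cancellation in $\nu^{(k)}$ on the diagonals, and its weight at the origin tends to $\Delta/4$ in $L^1$. This gives the upper bound in (5). The lower bound follows from (c) and Jensen's inequality.

Suppose that $|\lambda_J|$ charges $\mathcal K(J)$. Choose a charged subset $S$ on which $\lambda_J$ has one sign. If the left side of (5) vanished for every $h$ in a countable dense subset of the unit ball of $L^2(J)$, then $\sigma_c$ would vanish almost everywhere on $S$. This is impossible, so $R_\kappa(J)>0$.

In (ii), only the two kinks at the origin can occur. They are uncorrelated because $\xi_{(1,0,0)}\xi_{(2,0,0)}=0$, so the formulas follow from (d). The claim about total variation balls is a case of Lemma A.2 below. ∎

### A.3. Proof of Theorem 3.2(i)

We first treat laws with finitely many distinct kinks.

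**Lemma A.2.** *Suppose that for $|\lambda_J|$-almost every kink $c$, the variable $\xi_c$ equals $J$-almost surely one of $\xi_1,\dots,\xi_d$. Suppose that these have mean zero and a nonsingular covariance matrix $\Sigma$, and let $a_j$ be the total $\lambda_J$-weight of $\xi_j$. If (2) holds on the laws $J'\ll J$, then for every $\varepsilon>0$,*
$$\liminf_n\ m_n\sup\{|b_n(J')|:J'\ll J,\ \|J'-J\|\le\varepsilon\}\ge A(a,\Sigma).$$

*Proof.* We may assume that $d\ge1$, and pass to a subsequence along which the expression on the left converges to its lower limit $b<\infty$.

*Step 1: complex laws.* Put $h=\Sigma^{-1/2}\xi$, so that $1,h_1,\dots,h_d$ are bounded and orthonormal. For $w\in\mathbb C^{d+1}$ with $\sum_j w_j^2=1$, define
$$\tilde w=w_0+\sum_{j\ge1}w_jh_j,\qquad J_w=\tilde w^2J,\qquad \bar J_w=\frac{|\tilde w|^2}{|w|^2}J.$$
Then $J_w$ is a complex measure of total mass one, and $\bar J_w\in\mathcal Z$. The function $f_n(w)=\int T_n\,dJ_w^{\otimes n}$ is a polynomial in $w$. By (2),
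$$|f_n(w)-\kappa(\bar J_w)|\le|w|^{2n}E_{\bar J_w}|T_n-\kappa(\bar J_w)|\le|w|^{2n}\sqrt{V_n/n}.\tag{8}$$

*Step 2: growth.* Take $w(\zeta)$ as in (6), with $\|J_u-J\|\le\varepsilon/2$. The Cauchy–Schwarz inequality gives $\|\bar J_w-J_u\|\le\min\{2,4|w-u|\}$. Hence $\|\bar J_{w(\zeta)}-J_u\|\le L|\zeta|$. On the closed upper half-plane, consider
$$\Psi(\zeta)=\frac{f_n(w(\zeta))-\kappa(J_u)}{\zeta+i/m_n}.$$

For real $\zeta$, the bias at $J_{w(\zeta)}$ is $O(1/m_n)$ on a fixed interval around zero, and at most one elsewhere. Since $\kappa$ is Lipschitz, $|\Psi|\le L$ on $\mathbb R$.

Suppose first that $V_n<4^n$. For large $n$ we have $y_n\ge m_n/n\ge n^{-1/2}$. On the line $\operatorname{Im}\zeta=y_n$, (8) and the equality case of (4) give
$$|\Psi|\le L+y_n^{-1}\sqrt{V_n/n}\,\cosh^ny_n\le Le^{m_ny_n}.$$
The numerator of $\Psi$ is periodic, so $\Psi$ is bounded between the two lines. The three-lines theorem yields
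$$|f_n(w(is))-\kappa(J_u)|\le L(s+1/m_n)e^{m_ns}\qquad(0\le s\le y_n).\tag{9}$$
Note that $m_ny_n\ge m_n^2/n\to\infty$.

If $V_n\ge4^n$, then $m_n=n$. The numerator of $\Psi$ is a trigonometric polynomial of degree at most $n$, so $e^{in\zeta}\Psi(\zeta)$ is bounded in the upper half-plane. The maximum principle gives (9) for all $s\ge0$. In both cases $L$ is independent of $u$ and $v$.

*Step 3: the limit.* For $z\in\mathbb C^d$ with $|z|<m_n$, put
$$w_n(z)=\Big(\sqrt{1-\textstyle\sum_jz_j^2/(4m_n^2)},\ \frac z{2m_n}\Big),\qquad g_n(z)=m_n\{f_n(w_n(z))-\kappa(J)\}.$$
Write $w_n(z)=w(is)$. Locally uniformly in $z$, we have $m_ns\to|\operatorname{Im}z|$ and $m_n\|J_u-J\|\le L|z|+o(1)$. By (9) and Montel's theorem, a subsequence of $g_n$ converges to an entire function $g$ with
$$|g(z)|\le L(1+|z|)e^{|\operatorname{Im}z|}.$$
By the Paley–Wiener–Schwartz theorem, $g$ has spectrum in the unit ball.

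For real $x$ we have $J_{w_n(x)}=\{1+x\cdot h/m_n+O(m_n^{-2})\}J$ and $E_J\{\xi\,(x\cdot h)\}=\Sigma^{1/2}x$. So (7) gives
$$\Big|g(x)-\ell(x\cdot h)-\sum_ja_j|(\Sigma^{1/2}x)_j|\Big|\le b\qquad(x\in\mathbb R^d).$$
The change of variable $x'=\Sigma^{1/2}x$ shows that $A(a,\Sigma)\le b$. ∎

Now fix any $J\in\mathcal Z$ and $i\in\{1,2\}$. From the sample defining $\lambda^{(k)}$ we construct a law $J_k$ to which the lemma applies.

*Construction.* Let $(x_1,y_1),\dots,(x_N,y_N)$ be those of the points $(X_{2j},Y_{2j})$, $j\le k$, that lie in $D_i$. Almost surely, $N/k\to J(D_i)$. Put
$$J^*=(1-1/k)J+(1/k)\,F\otimes G,$$
and move the mass that $J^*$ gives to $D_i$, if any, in equal parts to these $N$ points.

Partition the $x$-axis into $\{0\}$, the singletons $\{x_j\}$, and finitely many intervals of $F$-mass at most $1/k$. Do the same on the $y$-axis. This produces a contingency table, in which each cell $\{(x_j,y_j)\}$ is the only charged cell of its row and column.

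Represent the positive categories, in order, by consecutive unit intervals, and keep zero at zero. Spread the mass of each cell $\{(x_j,y_j)\}$ uniformly along a diagonal of its square, increasing if $i=1$ and decreasing if $i=2$. Spread every other cell by the product of uniform laws. Call the result $J_k$. It belongs to $\mathcal Z$ and has the same $p_1,p_2$ as $J$.

By the Glivenko–Cantelli theorem, the cumulative sums of the table differ uniformly by $o(1)$ from those under $J$. Each positive category has mass $o(1)$. Since copulas are Lipschitz, $\operatorname{dist}(J_k,J)\to0$ almost surely.

*The kinks of $J_k$.* Cells carrying a product law charge neither diagonal of $J_k$. The $N$ segments do not charge the diagonal of the opposite direction.

List the cuts $(i,x_j,y_j)$ together with those cuts at the origin that are kinks of $J^*$. Let $a$ be their $\lambda^{(k)}$-weights. Let $\Sigma$ and $\Sigma^\circ$ be their covariance matrices under $J$ and $F\otimes G$.

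The variables $\xi_{(i,x_j,y_j)}$ vanish $J$-almost surely on $D_i$. Likewise, the variable of a cut of type $i$ through the $j$th segment vanishes almost surely on all the segments, and it equals $\xi_{(i,x_j,y_j)}$ on the other cells. The variables of the cuts at the origin are constant on the positive quadrant. So each segment contributes a single kink variable, and the kink variables of $J_k$ have the same joint law as the listed variables have under $J^*$. Their covariance matrix is
$$\Sigma'=(1-1/k)\Sigma+\Sigma^\circ/k.$$
By the law of large numbers, their weights $a'$ satisfy $\|a'-a\|_1\to0$ almost surely.

The matrix $\Sigma^\circ$ is nonsingular. To see this, note that a linear combination of the listed variables is a function of $X$ plus a function of $Y$. Under independence it vanishes only if both are constant. The numbers $F(x_j)$ are almost surely distinct and lie in $(p_1,1)$, so the coefficients of the cuts $(i,x_j,y_j)$ vanish. A kink at the origin requires $0<p_1,p_2<1$, and then the remaining coefficients have zero sum and zero difference.

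*Conclusion.* Let $b$ be the lower limit in Theorem 3.2(i), and put $A_k^{(i)}=A(a,\Sigma)$. For large $k$, some total variation ball around $J_k$ lies within distance $\varepsilon$ of $J$. Lemmas A.2 and A.1 give, almost surely,
$$b\ge A(a',\Sigma')\ge\sqrt{1-1/k}\,A_k^{(i)}-\beta\|a'-a\|_1=A_k^{(i)}-o(1).$$
If $\kappa=\phi$ or $J(D_2)=0$, then $A_k=A_k^{(1)}$. If $J(D_1)=0$, then $A_k=A_k^{(2)}$. In all cases $A_k\le A_k^{(1)}+A_k^{(2)}$, by Lemma A.1(a) and (b). Since $E\limsup_kA_k\ge R_\kappa(J)$, the result follows. ∎

### A.4. Proof of Theorem 3.2(ii) and of semicontinuity

Let $\mathcal S$ be the simplex of probability vectors on $\{1,\dots,r\}$, where $r\ge2$. Fix $\xi:\{1,\dots,r\}\to\mathbb R^d$ and $a\in\mathbb R^d$. For $q\in\mathcal S$ put
$$\theta(q)=E_q\xi,\qquad \Phi(q)=\sum_ja_j|\theta_j(q)|,\qquad \alpha(q)=A(a_K,\operatorname{Cov}_q\xi_K),$$
where $K=K(q)=\{j:\theta_j(q)=0\}$. Squares of vectors are taken coordinatewise.

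**Lemma A.3.** *The function $\alpha$ is upper semicontinuous. For every continuous $\omega>\alpha$ and all large $m$, there is a polynomial $P_m$ of degree at most $m$ with $m|P_m-\Phi|\le\omega$ on $\mathcal S$.*

*Proof.* Fix $q_0\in\mathcal S$ and $b>\alpha(q_0)$, and let $K=K(q_0)$. After a slight dilation, there is a competitor $g$ with error less than $b$ such that $\operatorname{Var}_{q_0}(t\cdot\xi_K)<1$ on its spectrum.

For $q$ near $q_0$ this inequality persists, and the $\theta_j$ with $j\notin K$ keep their signs. Lemma A.1(b) then gives $\alpha(q)<b$, which proves semicontinuity. Moreover, the function
$$\tilde g(x)=g(x_K)+\sum_{j\notin K}a_j\operatorname{sign}(\theta_j(q_0))\,x_j$$
is such that $|m\Phi(q)-\tilde g(m\theta(q))|$ is at most the error of $g$, for all $m$ and all such $q$.

Choose $b<\omega(q_0)$, and shrink the neighbourhood so that $\omega>b$ on it. Cover $\mathcal S$ by finitely many such neighbourhoods and take a subordinate smooth partition of unity. It suffices to show that, for each member $\chi$ of the partition, $\chi(q)\tilde g(m\theta(q))$ is uniformly within $o(1)$ of a polynomial of degree at most $m$.

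Write $q=w^2$ with $w$ on the unit sphere of $\mathbb R^r$, and put $\varphi_t(w)=t\cdot\theta(w^2)$. The spherical gradient satisfies
$$|\nabla\varphi_t|^2=4\operatorname{Var}_q(t\cdot\xi)\le4(1-\eta)$$
for some $\eta>0$, for $q\in\operatorname{supp}\chi$ and $t$ in a compact neighbourhood of the spectrum of $\tilde g$.

We integrate by parts, as in the method of nonstationary phase. Let $Z$ be a spherical harmonic of degree $l>2m$, so that $\nabla^2Z=-\Lambda Z$ with $\Lambda=l(l+r-2)>4m^2$. Put $\psi=\chi/(\Lambda-m^2|\nabla\varphi_t|^2)$. The denominator is at least $\eta\Lambda$ on the support of $\chi$, so $\psi$ and each of its derivatives are $O(l^{-2})$. Also,
$$(\nabla^2+\Lambda)(\psi e^{im\varphi_t})=\big\{\chi+2im\nabla\varphi_t\cdot\nabla\psi+im\psi\nabla^2\varphi_t+\nabla^2\psi\big\}e^{im\varphi_t},$$
and the left side is orthogonal to $Z$. Hence
$$\int\chi e^{im\varphi_t}Z=l^{-1}\int\chi_1e^{im\varphi_t}Z,$$
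where $\chi_1$ is supported in $\operatorname{supp}\chi$ and each of its derivatives is bounded uniformly in $l$, $m$ and $t$. Iterating, the integral is $O(l^{-j})\|Z\|_2$ for every $j$. The same holds for its derivatives in $t$, which only introduce factors $m\theta(w^2)$.

The Fourier transform of $\tilde g$ is a compactly supported distribution, and so has finite order. It follows that the component of degree $l$ of $\chi\,\tilde g(m\theta)$ has $L^2$ norm $O(l^{-j})$ for every $j$. Its supremum norm is larger by at most a fixed power of $l$. So the components of degree above $2m$ sum to $o(1)$ uniformly.

What remains is a polynomial of degree at most $2m$ in $w$. Averaging over sign changes of the coordinates makes it a polynomial of degree at most $m$ in $q$. ∎

Let $P$ be a polynomial of degree at most $N$. It has an unbiased estimator $\hat P$ based on multinomial$(N,q)$ counts $\mathbf n$, defined by
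$$\Big(\sum_jz_j\Big)^NP\Big(z\Big/\sum_jz_j\Big)=\sum_{\mathbf n}\binom N{\mathbf n}\hat P(\mathbf n)z^{\mathbf n}.\tag{10}$$

**Lemma A.4.** *Fix $k$, and put $N=n-2k$, $\delta=(\log\bar V_n)^{-1/2}$ and $m=\lfloor(1-\delta)m_n\rfloor$. The polynomials of Lemma A.3 satisfy $\sup_q\operatorname{Var}_q\hat P_m=o(\bar V_n/n)$.*

*Proof.* Since $\delta n\to\infty$, we have $m\le N$ for large $n$. Write $P=P_m$. As $\Phi$ is Lipschitz,
$$|P(q)-P(q')|\le L(\|q-q'\|_1+1/m)\qquad(q,q'\in\mathcal S).\tag{11}$$

Let $Z$ be uniform on the unit sphere of $\mathbb C^r$. The monomials $Z^{\mathbf n}$ of degree $N$ are orthogonal, with $1/E|Z^{\mathbf n}|^2=\binom{N+r-1}{r-1}\binom N{\mathbf n}$ [18, Section 1.4]. Put $S=\sum_j\sqrt{q_j}Z_j$ and $z_j=\sqrt{q_j}Z_j/S$. Applying (10) to $P-P(q)$ gives
$$\operatorname{Var}_q\hat P=\binom{N+r-1}{r-1}E\big\{|S|^{2N}|P(z)-P(q)|^2\big\}.\tag{12}$$

Define $y\ge0$ by $\cosh y=1/|S|$. By the Cauchy–Schwarz inequality,
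$$\|z\|_1\le\cosh y,\qquad\|z-q\|_1\le|Z/S-\sqrt q|=\sinh y.$$
Since $\sum_jz_j=1$, we can write $z=w(is)^2$ as in (6). Then $\cosh s=\|z\|_1$, so $s\le y$.

The function $f(\zeta)=P(w(\zeta)^2)$ is a trigonometric polynomial of degree at most $m$. By (11), the function $e^{im\zeta}\{f(\zeta)-f(0)\}/(\zeta+i/m)$ is bounded by $L$ on the real line, and hence on the upper half-plane. Thus
$$|P(z)-P(u^2)|\le L(y+1/m)e^{my}.$$
Also $\|z-u^2\|_1\le2\sinh^2(s/2)+\sinh s=e^s-1$. Therefore $\|u^2-q\|_1\le\min\{2,e^y-1+\sinh y\}\le Ly$. Using (11) again,
$$|P(z)-P(q)|\le L(y+1/m)e^{my}.$$

The variable $t=1-|S|^2$ has density $(r-1)t^{r-2}$ on $[0,1]$, and $y^2\le t/(1-t)$. By (4), $e^{2my}\le\bar V_n^{1-\delta}(1-t)^{-(1-\delta)n}$. Since $m^2\ge n$ for large $n$, (12) yields
$$\operatorname{Var}_q\hat P\le Ln^{r-1}\bar V_n^{1-\delta}\int_0^1t^{r-2}(t+1/n)(1-t)^{\delta n-2k-1}dt\le L\delta^{-r}\,\bar V_n^{1-\delta}/n.$$
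Finally, $\delta^{-r}\bar V_n^{-\delta}=\delta^{-r}e^{-1/\delta}\to0$. ∎

*Reduction to a finite table.* Fix $k$. Let $\pi$ record which coordinates of the first $2k$ observations are zero, and the order of the positive ones on each axis. It takes finitely many values.

Zero and the observed coordinates divide the quadrant into finitely many cells. Let $q$ be the vector of their $J$-probabilities. The pattern $\pi$ determines the weights of $\lambda^{(k)}$, and the values on the cells of the corresponding variables $\xi_c$. In the notation above, (1) and the definition of $A_k$ become
$$\kappa(J)=E\,\Phi_\pi(q),\qquad A_k=\alpha_\pi(q).$$

The law of $(\pi,q)$ is weakly continuous in $J$. To see this, represent the observations by pairs $(U_j,V_j)$ with law $C_J$. Then $\pi$ depends only on the order of the $U_j$ and $p_1$, and on the order of the $V_j$ and $p_2$. These numbers almost surely have no ties. The entries of $q$ are $C_J$-volumes of rectangles determined by them. Continuity now follows from Skorokhod's representation.

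Choose continuous functions $\omega_{\pi,l}>\alpha_\pi$ that decrease to $\alpha_\pi$ as $l\to\infty$. Then $J\mapsto E\,\omega_{\pi,l}(q)$ is continuous and decreases to $EA_k$. Hence $EA_k$ is upper semicontinuous, and so is $R_\kappa=\inf_kEA_k$.

Let $f>R_\kappa$ be continuous. By compactness of $\mathcal Z$, as in Dini's theorem, there is a power of two $k$ with $EA_k<f$ on $\mathcal Z$. In the same way there is an $l$ with $E\,\omega_{\pi,l}(q)<f$ on $\mathcal Z$.

*The estimator.* Take $m$ as in Lemma A.4, and let $P_{\pi,m}$ be given by Lemma A.3 for $\omega_{\pi,l}$. Compute $\hat P_{\pi,m}$ from the cell counts of the remaining $n-2k$ observations. Let $T_n$ be its average over all orderings of the sample. Then $T_n$ depends only on ranks and zeros, and
$$m|b_n(J)|=m\,|E\{P_{\pi,m}(q)-\Phi_\pi(q)\}|\le E\,\omega_{\pi,l}(q).$$
Since $m_n/m\to1$, we obtain $m_n|b_n|\le f$ on $\mathcal Z$ for large $n$.

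It remains to check the budget. Let $T_n'$ be the average of $P_{\pi,m}(q)$ over all orderings. It is a U-statistic of order $2k$ with a uniformly bounded kernel, so its variance is $O(1/n)$. By Minkowski's inequality and Lemma A.4, $E(T_n-T_n')^2=o(\bar V_n/n)$. The squared bias is $o(1/n)$. All three bounds are uniform in $J$, so (2) holds for large $n$. ∎

### A.5. Proof of Theorem 3.4

The function $R_\kappa$ is a decreasing limit of continuous functions $f>R_\kappa$. For closed $\mathcal F\subset\mathcal Z$, Theorem 3.2(ii) and compactness therefore give
$$\limsup_n m_nB_n(\kappa,\mathcal F)\le\max_{\mathcal F}R_\kappa.$$
Let $K_1(J)$ be the integral of $\sigma_c$ over the kinks of type 1, with respect to $|\nu_J|$. By (5), $R_\phi\le3\beta K_1$. If $p_1+p_2>1$, no kinks of type 2 are charged, and $R_\gamma\le2\beta K_1$.

*(i) Upper bound.* By symmetry, assume that $1/2<p_1\le p_2$. Put $q=1-p_2$ and $z=J(D_1)$, and define
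$$H(s)=\big\{\tfrac14|p_2q-s|+q-s\big\}\sqrt{2s}\qquad(0\le s\le q).$$
We claim that $K_1\le\max H$.

Suppose that $p_1<p_2$. For a diagonal kink, the event $\{\xi_c=1\}$ lies almost surely in $\{Y>0\}\setminus D_1$. So $\sigma_c^2=2P(\xi_c=1)\le2(q-z)$, and
$$K_1\le z\sqrt{2(q-z)}\le H(q-z).$$

Suppose that $p_1=p_2$, and put $t=p_{01}=p_{10}$. Then $\Delta=p_2q-t$ and $z\le q-t$. Each kink variable vanishes at the origin and almost surely on $D_1$. So $\sigma_c^2\le2s$, where $s=(q+t-z)/2\in[t,q]$. Since $z=(q-s)-(s-t)$,
$$K_1\le\big\{\tfrac14|p_2q-t|+z\big\}\sqrt{2s}\le H(s).$$
This proves the claim.

On $[p_2q,q]$ we have $H(s)=\frac14\{q(4-p_2)-3s\}\sqrt{2s}$, which is decreasing there because $p_2>2/5$. On $[0,p_2q]$ we have $H(s)=\frac14\{q(4+p_2)-5s\}\sqrt{2s}$, with maximum at $s^*=q(4+p_2)/15$. Therefore
$$K_1\le H(s^*)=\frac{\{(1-p_2)(4+p_2)\}^{3/2}}{3\sqrt{30}}.$$
The right side decreases in $p_2$, which gives the upper bounds.

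*(i) Lower bound.* Fix $p_2\in(p,1)$, with $q$ and $s^*$ as above. Let $J$ have

- mass $p_2-s^*$ at the origin;
- mass $q-s^*$ spread uniformly on $\{(x,x):0<x<1\}$;
- mass $s^*$ spread uniformly on each of $(1,2)\times\{0\}$ and $\{0\}\times(1,2)$.

All charged kink variables equal $\xi_{(1,0,0)}$ almost surely, and this variable has variance $2s^*$. Their total $\nu_J$-weight is $(p_2q-s^*)/4+q-s^*$. A small total variation ball around $J$ lies in $\mathcal Z_p$. Lemma A.2 gives the lower bound $3\beta H(s^*)$ for $\phi$ and $2\beta H(s^*)$ for $\gamma$. Let $p_2\downarrow p$.

*(ii)* For continuous margins, $K_1\le z\sqrt{1-z}\le2/(3\sqrt3)$. Hence $R_\phi\le2\beta/\sqrt3$ on $\mathcal C$.

Conversely, put mass $2/3$ uniformly on $\{(x,x):1<x<2\}$, and mass $1/6$ uniformly on each of $(0,1)\times(2,3)$ and $(2,3)\times(0,1)$. For $\phi$ there is a single kink variable, with weight $-2$ and variance $1/3$. Every law that is absolutely continuous with respect to this one belongs to $\mathcal C$. Lemma A.2 therefore gives the lower bound $2\beta/\sqrt3$, using (2) only on $\mathcal C$. ∎
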